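# The Iteration Complexity of Large-Scale Markov Potential Games: Optimal Rates and Limits of Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted Markov decision process can be solved from all initial states in a number of iterations that does not depend on the number of states. We prove that this fails for Markov potential games with many players, for every algorithm, and we determine the true cost. Let $S$ be the number of states, $\kappa$ the mismatch coefficient of the transition kernel, and $K$ the range of the potential divided by the accuracy $\epsilon$. Unless exponentially many evaluations per state are allowed, the iteration complexity of finding a stationary Markov perfect $\epsilon$-Nash equilibrium is
$$\widetilde\Theta\big(K\cdot\min\{S,\ \kappa K\}\big).$$
The lower bound holds for identical rewards, binary actions, and centralized randomized algorithms with exact gradients. For equilibria from one fixed initial distribution, even one with constant mismatch, every simulation-based planner needs $2^{\Omega(1/\sqrt\epsilon)}$ queries. A single agent needs only quasi-polynomially many. Finally, perfect equilibria of succinct cooperative games have no polynomial-size representation unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

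## 1 Introduction

Reinforcement learning (RL) can handle large state spaces partly because its basic algorithms improve all states at once. Policy iteration and natural policy gradient have iteration complexities that involve neither the number of states nor a mismatch coefficient (Agarwal et al., 2021). Sparse sampling implements a near-optimal policy at a cost independent of the number of states (Kearns et al., 2002).

Markov potential games (MPGs) are the natural place to look for multi-agent versions of these facts. Ding, Wei, Zhang and Jovanović (2022) asked for convergence guarantees when both the state space and the number of players are large. They defined an $\epsilon$-Nash equilibrium as a stationary policy from which no player gains more than $\epsilon$ at any state. Their $O(1/\epsilon^2)$ iteration bound has no explicit dependence on $S$. However, it concerns the best iterate for a given initial distribution, and different initial states may have different best iterates. This leaves the following question:

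> *Can any algorithm find stationary equilibria of Markov potential games at a cost that is independent of the number of states and polynomial in the number of players?*

For the equilibrium notion just described, the answer is no. We make the following contributions.

- We give an algorithm that finds a Markov perfect $\epsilon$-Nash equilibrium of any MPG within $9K\min\{S,\kappa K\}$ iterations (Theorem 1). The bound has no separate dependence on the number of players or actions.
- We prove that this rate is optimal up to a squared logarithm (Theorem 2). The lower bound allows arbitrary computation and exact linear measurements of the game. A guarantee free of $S$ and $\kappa$ must be exponential in $\min\{N,K\}$, where $N$ is the number of players.
- For a fixed initial distribution, $\widetilde\Theta(K)$ iterations are necessary and sufficient. We show that few iterations do not imply an efficient implementation: acting according to such an equilibrium can require $2^{\Omega(\sqrt K)}$ simulator queries (Theorem 3).
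- We exhibit explicit games whose perfect equilibria no polynomial-size circuit can represent, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 4).

The closest earlier work falls into three groups.

**Algorithms for MPGs.** Leonardos et al. (2022), Zhang et al. (2021) and Ding et al. (2022) analyzed independent policy gradient. Later work treats natural policy gradient (Sun et al., 2023), scaling in $N$ (Alatur et al., 2024), function approximation (Cui et al., 2023) and online play (Etesami, 2026). These guarantees are stated for an initial distribution. Song et al. (2022) used sequential best responses, and their potential argument gives the $O(KS)$ half of Theorem 1. Our algorithm also draws on agent-by-agent policy iteration (Bertsekas, 2021).

**Lower bounds.** Babichenko and Rubinstein (2020, 2021) proved that mixed equilibria of static potential games are hard to find at very high accuracy. Anagnostides et al. (2026) proved lower bounds for follow-the-regularized-leader in such games. Stationary equilibria of general-sum Markov games are PPAD-hard (Daskalakis et al., 2023; Farina et al., 2026). Like those reductions, ours use the value of one state to steer play at another. Our players, however, all receive the same reward.

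**Planning in large state spaces.** Kearns et al. (2000) extended sparse sampling to finite-horizon games with time-dependent policies. Theorem 3 concerns stationary policies. Its model also covers local computation algorithms in the sense of Rubinfeld et al. (2011).

## 2 Preliminaries

A Markov game has a finite state space $\mathcal S$ of size $S$ and $N$ players with $A$ actions each. It has rewards $r_i(s,a)\in[0,1]$, a transition kernel $\mathbb P$, and a discount factor $\gamma<1$. Policies $\pi=(\pi_1,\dots,\pi_N)$ are stationary product policies, and $V_i^\pi(s)$ is player $i$'s expected discounted reward from $s$.

Write $\mathbb P(s,a)V=\sum_{s'}\mathbb P(s'|s,a)V(s')$. For a function $f(s,a)$, the expressions $f(s,\pi)$ and $f(s,b,\pi_{-i})$ denote averages over the indicated action distributions at $s$. Define
$$\mathrm{Adv}_i^\pi(s,b)=r_i(s,b,\pi_{-i})+\gamma\,\mathbb P(s,b,\pi_{-i})V_i^\pi-V_i^\pi(s),$$
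$$\mathrm{Gap}_i^\pi(s)=\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}(s)-V_i^\pi(s).$$
Given $\pi_{-i}$, player $i$ faces a Markov decision process (MDP). Hence one deterministic best response is optimal at all states, and Bellman's equation gives
$$\mathrm{Gap}_i^\pi(s)=\max_b\big\{\mathrm{Adv}_i^\pi(s,b)+\gamma\,\mathbb P(s,b,\pi_{-i})\mathrm{Gap}_i^\pi\big\}\ \ge\ \max_b \mathrm{Adv}_i^\pi(s,b).\tag{1}$$

We call $\pi$ an **$\epsilon$-perfect equilibrium** if $\mathrm{Gap}_i^\pi(s)\le\epsilon$ for all $i$ and $s$. We call it **$\epsilon$-Nash from $\rho$** if $\sum_s\rho(s)\mathrm{Gap}_i^\pi(s)\le\epsilon$ for all $i$.

The game is an **MPG** if there is a function $\Phi^\pi(s)$ such that $V_i^\pi(s)-\Phi^\pi(s)$ does not depend on $\pi_i$, for every $i$ and $s$. Let $C_\Phi$ be an upper bound on $|\Phi^\pi(s)-\Phi^{\pi'}(s)|$. A **Markov cooperative game** has identical rewards, and for it we take $C_\Phi=1/(1-\gamma)$. Throughout,
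$$K=C_\Phi/\epsilon\ \ge 1.$$

Let $d^\pi_\rho$ be the discounted state visitation distribution. Ding et al. use the coefficients
$$\kappa_\rho=\sup_\pi\|d_\rho^\pi/\rho\|_\infty,\qquad \tilde\kappa_\rho=\inf_{\nu\in\Delta(\mathcal S)}\sup_\pi\|d_\rho^\pi/\nu\|_\infty=\sum_s\sup_\pi d^\pi_\rho(s).$$
Perfect equilibria turn out to be governed by a one-step version, of the kind used by Munos (2003).

**Definition 1 (One-step mismatch coefficient).**
$$\kappa=\inf_{\nu\in\Delta(\mathcal S)}\max_{s,a}\|\mathbb P(\cdot|s,a)/\nu\|_\infty=\sum_{s'}\max_{s,a}\mathbb P(s'|s,a).$$

Always $1\le\kappa\le S$. If $\mathbb P$ has rank $d$, then $\kappa\le d$. Indeed, choose $d$ rows spanning the largest volume; by Cramer's rule, every row combines them with coefficients in $[-1,1]$.

## 3 Learning Setting

A **measurement** at state $s$ is an arbitrary real vector $x$ indexed by joint actions. It returns the exact values of
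$$\sum_a x(a)\,r_i(s,a)\quad(i=1,\dots,N)\qquad\text{and}\qquad\sum_a x(a)\,\mathbb P(\cdot|s,a).$$

In one **round**, an algorithm of **width** $W$ makes up to $W$ measurements at every state. It chooses them using all earlier answers, randomness and unlimited computation. It *solves* a class of games in $T$ rounds if, on each game in the class, it uses at most $T$ rounds and returns an $\epsilon$-perfect equilibrium with probability at least $1/2$.

The $NA$ measurements $x=\delta_b\otimes\pi_{-i}(\cdot|s)$ reveal the MDP that each player faces under $\pi$. One round of width $NA$ therefore determines all averaged action values, visitation distributions, exact policy gradients and best responses at $\pi$. In particular, each iteration of the exact-gradient methods of Ding et al. takes one round.

## 4 Optimal Iteration Complexity

### 4.1 An algorithm for Markov potential games

**Algorithm 1: Policy improvement with frozen states**

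1. Start from any deterministic policy $\pi$.
2. Begin an epoch by setting $X=\mathcal S$.
3. Spend one round evaluating $\pi$. Delete from $X$ every state at which all advantages are at most $\epsilon/2$.
4. If $X\neq\emptyset$, then at each $s\in X$ let one player switch to an action with advantage above $\epsilon/2$, and go to step 3.
5. If $\pi$ is $\epsilon$-perfect, return it. Otherwise choose a player whose gap exceeds $\epsilon$ at some state, replace her policy by a deterministic best response, and go to step 2.

Each player uses only her own MDP, although the players must agree on who moves. The algorithm does not need to know $\kappa$ or $C_\Phi$.

**Theorem 1 (Upper bound for Markov potential games).** *Algorithm 1 has width $NA$. In every MPG it returns an $\epsilon$-perfect equilibrium within $9K\min\{S,\kappa K\}$ rounds.*

The proof is in Appendix A.1. For transitions of rank $d$, the bound is $O(d\,C_\Phi^2/\epsilon^2)$ regardless of $S$.

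### 4.2 A matching lower bound for Markov cooperative games

**Theorem 2 (Lower bound for all algorithms).** *There is a universal constant $c>0$ with the following property. Let $\gamma\in[1/2,1)$, $S\ge3$, $\kappa\ge3$ and $W\geq1$, and put*
$$K=\frac1{(1-\gamma)\epsilon},\qquad D=\min\{S,\kappa K\},\qquad J=\min\{N,K\},\qquad \Lambda=\log_2(DKW).$$
*Consider the $N$-player Markov cooperative games with two actions per player, at most $S$ states, and one-step mismatch coefficient at most $\kappa$. If $\Lambda\le cJ$, every algorithm of width $W$ that solves this class needs at least*
$$c\,JD/\Lambda^2$$
*rounds. This remains true for the subclass with $\tilde\kappa_\rho\le3$ for every $\rho$.*

The proof is in Appendices A.2–A.4.

**Corollary 1 (Optimal rates).** *Consider binary-action Markov cooperative games with $\gamma\ge1/2$.*

1. *If $N\ge K$, $W\ge2N$ and the hypotheses of Theorem 2 hold, the optimal number of rounds is, up to a factor $O(\Lambda^2)$,*
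$$\min\Big\{\frac{S}{(1-\gamma)\epsilon},\ \frac{\kappa}{(1-\gamma)^2\epsilon^2}\Big\}.$$
2. *Under the same conditions and up to the same factor, finding an $\epsilon$-Nash policy from a given $\rho$ takes $K$ rounds in the worst case.*
3. *An algorithm that solves these games for all $S$ and $\kappa$, in $T$ rounds of width $W$, has $\max\{T,W\}\ge2^{\Omega(\min\{N,K\})}$.*

**Remark 1 (Best iterates and last iterates).** On the hard games $\tilde\kappa_\rho\le3$. Theorem 2 of Ding et al. therefore gives each initial state a good iterate within $O(N/((1-\gamma)^4\epsilon^2))$ steps. Yet the first iterate that is good for all states can come exponentially later. Hence no deterministic method that ignores $\rho$, theirs included, has a last-iterate guarantee polynomial in $N$, $A$, $K$ and $\tilde\kappa_\rho$ at polynomial width.

**Remark 2 (Exponential width suffices).** Repeatedly make a single switch with advantage above $(1-\gamma)\epsilon$. By Lemma 2 below, each state switches at most $K/(1-\gamma)$ times. By (1), the final policy is $\epsilon$-perfect. The process inspects only joint actions within Hamming distance $K/(1-\gamma)+1$ of the initial ones, so one round of width $\min\{A^N,(NA)^{K/(1-\gamma)+1}\}$ suffices. For fixed $\gamma$, the exponent in Corollary 1(3) is thus correct up to a factor $O(\log N)$.

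**Remark 3 (Key techniques).** In an MDP, discounting erases the influence of distant states. A cooperative game can regenerate that influence. A small difference in continuation values steers each player to one bit of a hidden joint action. Playing that action raises the value by a constant, which in turn steers the players at the next state. An algorithm must either follow this chain or search exponentially many joint actions.

Revealing one link per round is familiar from parallel optimization (Nemirovski, 1994; Balkanski and Singer, 2018). Exact gradients of mixed policies could leak the whole chain, so we mask it with a small Gaussian perturbation of the game itself. The analysis of this perturbation follows the approach used in adaptive sensing (Arias-Castro et al., 2013).

## 5 Limits of Function Approximation

When $S$ is enormous, a policy must be computed on demand. A **planner with budget $q$** receives a state $s$, a random seed $\omega$ shared by all calls, and fresh random bits. It makes at most $q$ adaptive queries $(s',a)$, each answered with the exact rewards and transition probabilities. It then outputs a joint action, whose law given $\omega$ we denote by $\pi^\omega(\cdot|s)$.

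This includes training any function class on simulator data and then using lookahead at decision time, since the seed lets every call repeat the training. For an MDP with fixed $\gamma$, a budget of $(A/\epsilon)^{O(\log(1/\epsilon))}$ gives an $\epsilon$-optimal stationary policy at every state (Kearns et al., 2002).

**Theorem 3 (Planning from a fixed initial distribution).** *There are universal constants $c,K_0>0$ such that the following holds whenever $\gamma\ge1/2$ and $K=1/((1-\gamma)\epsilon)\ge K_0$. There is a family of Markov cooperative games with at most $\sqrt K$ binary-action players, a common state space, and a common distribution $\rho$ with $\kappa_\rho\le4$. Suppose that on each game, with probability at least $1/2$ over $\omega$, a planner induces a product policy that is $\epsilon$-Nash from $\rho$. Then its budget is at least $2^{c\sqrt K}$.*

The proof is in Appendix B.1. This is consistent with the sample complexity bounds of Ding et al., which assume known features that make every averaged action value function linear. Theorem 3 shows that good coverage and lookahead cannot replace such an assumption.

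The obstruction for perfect equilibria also appears in fully known games.

**Theorem 4 (Representation of perfect equilibria).** *There are explicit Markov cooperative games $G_n$ with $n$ binary-action players, $\gamma=1/2$, states of $O(n^2)$ bits, and polynomial-time computable rewards and transitions, with the following property. Let $\epsilon=2^{-9}n^{-2}$. Suppose circuits of size $\sigma(n)$ compute the action probabilities of some $\epsilon$-perfect equilibrium of $G_n$ to within $1/8$. Then SAT on inputs of length $k$ has circuits of size $\mathrm{poly}(k)\,\sigma(\mathrm{poly}(k))$. In particular, $\sigma$ is not polynomially bounded unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The proof is in Appendix B.2.

## 6 Concluding Remarks

We have determined, up to logarithmic factors, the iteration complexity of stationary perfect equilibria in MPGs with many players. The dependence on $S$ or $\kappa$ is a property of the problem, and no choice of update rule removes it.

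Three questions remain open. Our bounds match in $K$ only when $N\gtrsim K$, although logarithmically many players already force the dependence on $D$. Algorithm 1 coordinates who moves, and we do not know whether fully independent updates attain its rate. Finally, we have not shown that the exponent $\sqrt K$ in Theorem 3 is optimal.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

Algorithm 1 lets different players move at different states simultaneously. To analyze this, we first show that the potential is itself a value function. Zhang et al. (2021) take this property as their definition of an MPG.

**Lemma 1 (A common reward).** *In every MPG there is a function $\phi(s,a)$ such that, for all $\pi,i,s,b$,*
$$\Phi^\pi(s)=\phi(s,\pi)+\gamma\,\mathbb P(s,\pi)\Phi^\pi,$$
$$\mathrm{Adv}_i^\pi(s,b)=\phi(s,b,\pi_{-i})+\gamma\,\mathbb P(s,b,\pi_{-i})\Phi^\pi-\Phi^\pi(s).$$

*Proof.* Fix $s$ and set $f(\pi)=\Phi^\pi(s)-\gamma\mathbb P(s,\pi)\Phi^\pi$. The vector $U_i=V_i^\pi-\Phi^\pi$ does not depend on $\pi_i$. Bellman's equation for $V_i^\pi$ gives
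$$f(\pi)=r_i(s,\pi)-U_i(s)+\gamma\,\mathbb P(s,\pi)U_i.\tag{2}$$
Thus $f$ depends on $\pi_i$ only through $\pi_i(\cdot|s)$, and it does so affinely. This holds for every $i$. Changing one player at a time shows that $f$ is a multi-affine function of the action distributions at $s$ alone. So $f(\pi)=\phi(s,\pi)$, where $\phi(s,a)$ is its value at the pure profile $a$. This is the first identity.

Now apply (2) with $\pi_i(\cdot|s)$ replaced by $\delta_b$, which leaves $U_i$ unchanged. Substituting $U_i=V_i^\pi-\Phi^\pi$ gives the second identity. ∎

**Lemma 2 (Policy improvement).** *Let $\pi$ be deterministic. Obtain $\pi'$ by letting one player at each $s\in X$ switch to an action with advantage at least $\alpha\geq0$. Then $\Phi^{\pi'}\ge\Phi^\pi+\alpha\mathbf 1_X$ at all states.*

*Proof.* Let $h(s)$ be the advantage of the switch for $s\in X$, and zero elsewhere. By Lemma 1, $\Delta=\Phi^{\pi'}-\Phi^\pi$ satisfies $\Delta(s)=h(s)+\gamma\mathbb P(s,\pi')\Delta$. Since $h\ge0$, iterating this identity gives $\Delta\ge h$. ∎

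*Proof of Theorem 1.* A best response by player $i$ raises $\Phi^\pi(s)$ by exactly $\mathrm{Gap}_i^\pi(s)$. Together with Lemma 2, this shows that $\Phi^\pi(s)$ never decreases at any state. Its total increase is at most $C_\Phi=K\epsilon$.

**The bound in terms of $S$.** Every round except the last is followed by an increase of at least $\epsilon/2$ at some state. Hence there are at most $2KS+1$ rounds.

**The bound in terms of $\kappa$.** Within an epoch, $X$ only shrinks. A state in the last nonempty $X$ has taken part in every switching step of the epoch, gaining $\epsilon/2$ each time. So an epoch has at most $2K+1$ rounds.

Let $\mu(s')=\max_{s,a}\mathbb P(s'|s,a)$ and $\Psi=\sum_{s'}\mu(s')\Phi^\pi(s')$. The total increase of $\Psi$ is at most $\kappa K\epsilon$.

Consider an epoch that is not the last. Let $\pi$ be the policy that reaches step 5, and let $i$ be the player chosen there. Let $d_1$ be the increase of $\Psi$ in this epoch before step 5. Let $d_2=\sum_{s'}\mu(s')\mathrm{Gap}_i^\pi(s')$ be its increase in step 5.

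Fix a state $s$, and let $\pi^\circ$ be the policy at the moment $s$ left $X$. The joint action at $s$ has not changed since then, and $\Phi^\pi\ge\Phi^{\pi^\circ}$. Lemma 1 gives
$$\mathrm{Adv}_i^\pi(s,b)-\mathrm{Adv}_i^{\pi^\circ}(s,b)=\gamma\big(\mathbb P(s,b,\pi_{-i})-\mathbb P(s,\pi)\big)\big(\Phi^\pi-\Phi^{\pi^\circ}\big)\le d_1.$$
By (1), $\mathrm{Gap}_i^\pi(s)\le\epsilon/2+d_1+d_2$ for every $s$. This gap exceeds $\epsilon$ at some state, so $d_1+d_2>\epsilon/2$.

There are therefore at most $2\kappa K+1$ epochs, and at most $(2K+1)(2\kappa K+1)\le9\kappa K^2$ rounds. ∎

### A.2 The hard games

**Common conventions.** All our lower bounds use games with two absorbing states, *win* and *lose*. The common reward is $1$ at *win* and $0$ everywhere else. We call the other states transient.

Let $g(s,a)$ be the probability of moving to *win*. On transient states, $v=(1-\gamma)V^\pi/\gamma$ lies in $[0,1]$ and satisfies
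$$v(s)=g(s,\pi)+\gamma\sum_{s'\text{ transient}}\mathbb P(s'|s,\pi)v(s').\tag{3}$$

The **margin** of action $b\in\{0,1\}$ for player $i$ at $s$ is the change in the right side of (3) when she plays $b$ instead of $1-b$, with $v$ and $\pi_{-i}$ fixed. Put $e_i(s)=(1-\gamma)\mathrm{Gap}_i^\pi(s)/\gamma$. The rescaled advantage of $b$ equals its margin times $\pi_i(1-b|s)$. So (1) implies
$$\text{margin of }b\ \ge\Delta>0\quad\Longrightarrow\quad\pi_i(1-b|s)\le e_i(s)/\Delta.\tag{4}$$
Since $\gamma\ge1/2$, a gap of at most $\epsilon$ gives $e_i(s)\le2/K$.

For $w\in\{0,1\}^n$, let $B(w)$ be the Hamming ball of radius $n/16$ around $w$. The binary entropy of $1/16$ is below $3/8$, so the size of this ball satisfies $|B|\le2^{3n/8}$.

**Parameters.** Set
$$n=\lceil24\Lambda\rceil,\quad M=\lfloor2^{-11}J/n\rfloor,\quad L=1+\lfloor2^{-15}D/n\rfloor,\quad R=LM,\quad\theta=2^{12}n/K.$$
For small enough $c$, the hypothesis $\Lambda\le cJ$ gives $n\le2^{-16}J$. Consequently $K\ge2^{16}$, $M\ge32$, $\theta\le1/16$, and
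$$2^{-27}JD/n^2\le R\le DK\le2^n.\tag{5}$$

**Passwords and tables.** Let $w_1$ be the all-ones string. Draw $w_2,\dots,w_R$ independently and uniformly from $\{0,1\}^n$. For $2\le r\le R$, $j\in[n]$ and $b\in\{0,1\}$, define a table indexed by $y\in\{0,1\}^n$:
$$H_{r,j,b}(y)=\underbrace{\mathbf 1\{y\in B(w_{r-1})\}\,\mathbf 1\{b=w_r(j)\}}_{\text{signal}}+\xi_{r,j,b}(y).$$
The noise entries $\xi$ are independent $\mathcal N(0,\tau^2)$ variables, with $\tau=1/(3K\sqrt n)$. They are drawn once and are part of the game.

Let $\mathcal E$ be the event that every noise entry has magnitude at most $1/K$. There are at most $2n4^n$ entries, so $\Pr(\mathcal E^c)\le4n4^ne^{-9n/2}\le1/10$.

**Players and states.** There are $M$ blocks of $n$ players. Any remaining players have no effect. Player $(m,j)$ plays $a_{m,j}\in\{0,1\}$, and $a_m\in\{0,1\}^n$ is the action of block $m$.

There are $L$ levels of transient states. Each level $\ell<L$ consists of the $2n$ states $(\ell,j,b)$. Level $L$ is a single state $s^\star$. At level $\ell$, the password of block $m$ is $w_{r(\ell,m)}$, where $r(\ell,m)=(\ell-1)M+m$.

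**Transitions.** Define
$$F_\ell(a)=\frac1{nM}\Big(\mathbf 1\{\ell=1\}\sum_{j=1}^n a_{1,j}+\sum_{m=2}^M\sum_{j=1}^nH_{r(\ell,m),\,j,\,a_{m,j}}(a_{m-1})\Big).$$
The probability of moving to *win* is
$$g\big((\ell,j,b),a\big)=\frac{1+F_\ell(a)+4H_{\ell M+1,j,b}(a_M)}8,\qquad g(s^\star,a)=\frac{1+F_L(a)}8.$$
From any state of level $\ell\ge2$, the game also moves to $(\ell-1,j',a_{1,j'})$ with probability $\theta/n$, for each $j'\in[n]$. The remaining probability goes to *lose*.

Let $\bar g$ be $g$ with the noise removed. Then $\bar g\in[1/8,3/4]$. On $\mathcal E$ we have $|g-\bar g|\le1/K$, so the transition probabilities are valid.

**Membership in the class.** Assume $\mathcal E$. The game has $2n(L-1)+3\le D$ states. Its one-step mismatch coefficient is $2+2\theta(L-1)\le2+\kappa/4\le\kappa$.

On transient states, the matrix $\bar P(s,s')=\max_a\mathbb P(s'|s,a)$ has row sums at most $2\theta\le1$. On these states, every $d^\pi_\rho$ is dominated by $(1-\gamma)\sum_t\gamma^t\rho\bar P^t$, which has mass at most $1$. The two absorbing states contribute at most $2$. Hence $\tilde\kappa_\rho\le3$ for every $\rho$.

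### A.3 Every perfect equilibrium reveals the last password

**Lemma 3 (Propagation).** *Assume $\mathcal E$, and let $\pi$ be an $\epsilon$-perfect equilibrium. At every state of level $\ell$, player $(m,j)$ plays $w_{r(\ell,m)}(j)$ with probability at least $63/64$.*

*Proof.* Call this bit *correct*. We use induction on $r=r(\ell,m)$. Once the claim holds for $r$, Markov's inequality gives
$$\Pr\big(a_m\in B(w_r)\big)\ge3/4\quad\text{at every state of level }\ell.\tag{6}$$
By (4), it suffices to show that the correct bit has margin at least $128/K$.

Replacing an incorrect bit by the correct one never decreases any term of $\bar g$. The noise changes the contribution of $g$ to a margin by at most $2/K$. There are three cases.

**Case 1: $r=1$.** The term $a_{1,j}$ in $F_1$ gives a margin of at least $\frac1{8nM}-\frac2K\ge\frac{254}K$.

**Case 2: $m\ge2$.** The player does not affect transitions to transient states. By (6) for block $m-1$, her own term in $F_\ell$ gives a margin of at least
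$$\frac34\cdot\frac1{8nM}-\frac2K\ge\frac{190}K.$$

**Case 3: $m=1$ and $\ell\ge2$.** Put $b=w_r(j)$. By (3), and by (6) for the last block of level $\ell-1$,
$$v(\ell-1,j,b)\ge\frac{1+4\cdot\frac34}8-\frac1K,\qquad v(\ell-1,j,1-b)\le\frac28+\frac1K+\theta.$$
The difference is at least $3/16-2/K\ge1/8$. The margin of $b$ is therefore at least
$$\frac{\gamma\theta}{8n}-\frac2K\ge\frac{254}K.\qquad∎$$

### A.4 Proofs of Theorem 2 and Corollary 1

A **table query** names one table $H$ and a real vector $z$, and returns $\langle z,H\rangle$.

**Lemma 4 (One password per round).** *A randomized algorithm that makes at most $D^2K^2W$ table queries in at most $R-2$ rounds outputs $w_R$ with probability at most $1/5$.*

*Proof.* Order the queries within each round. Replace each query by its normalized component orthogonal to the earlier queries on the same table, and discard it if that component is zero. This changes neither the available information nor the number of rounds.

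The noise in each table is an isotropic Gaussian. Given the passwords, the algorithm's seed and all earlier answers, the answer to $z$ is therefore distributed as $\mathcal N(\langle z,\text{signal}\rangle,\tau^2)$. Let $\mathsf P$ be the resulting joint law of passwords, seed and answers.

Define $\mathsf P^\circ$ in the same way, with one change. In round $t$, queries to tables with index $r\ge t+2$ are answered with mean zero.

Under $\mathsf P^\circ$, the answers before round $t$ involve only $w_1,\dots,w_t$. So a query $z$ in round $t$ to a table with $r\ge t+2$ is chosen independently of $w_{r-1}$. Conditioning on the query and applying Cauchy–Schwarz gives
$$\mathbb E^\circ\langle z,\text{signal}\rangle^2\le|B|\ \mathbb E^\circ\!\!\sum_{y\in B(w_{r-1})}\!\!z(y)^2=\frac{|B|^2}{2^n}\le2^{-n/4}.$$
We have $1/(2\tau^2)=9nK^2/2\le K^3$ and $2^{-n/4}\le(DKW)^{-6}$. The chain rule for relative entropy yields
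$$\mathrm{KL}(\mathsf P^\circ\|\mathsf P)\le D^2K^2W\cdot K^3\cdot(DKW)^{-6}\le1/K.$$
By Pinsker's inequality, the two laws are within $1/10$ in total variation.

Under $\mathsf P^\circ$, the output after $R-2$ rounds is independent of $w_R$. The success probability under $\mathsf P$ is thus at most $2^{-n}+1/10\le1/5$. ∎

*Proof of Theorem 2.* Suppose an algorithm of width $W$ solves the class in $T\le R-2$ rounds, and run it on the random game. Off $\mathcal E$, answer its measurements by the same linear formulas. Stop it with an arbitrary output if it exceeds its limits or is undefined.

The only unknown part of a measurement is $\sum_ax(a)g(s,a)$. This is a known affine function of at most $2nM\le K$ tables, so $K$ table queries determine it. The whole run uses at most $T\cdot D\cdot W\cdot K\le D^2K^2W$ table queries.

With probability at least $\frac9{10}\cdot\frac12$, the event $\mathcal E$ holds and the output is an $\epsilon$-perfect equilibrium. By Lemma 3, rounding the action probabilities of block $M$ at $s^\star$ then gives $w_R$. This contradicts Lemma 4.

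Hence $T\ge R-1\ge R/2$. The theorem follows from (5) and $n\le25\Lambda$. ∎

*Proof of Corollary 1.* Part 1 combines Theorems 1 and 2.

For part 2, repeatedly let a player whose gap from $\rho$ exceeds $\epsilon$ play a best response. Each step raises $\sum_s\rho(s)\Phi^\pi(s)$ by more than $\epsilon$, so $K+1$ rounds suffice. For the lower bound, apply Theorem 2 with $S=3$. Then $s^\star$ is the only transient state, and being $\epsilon$-Nash from $s^\star$ is the same as being $\epsilon$-perfect.

For part 3, increase $\epsilon$ if necessary so that $K=J$. If $W\le2^{cJ/3}$ and $J$ is large, apply Theorem 2 with $S=\kappa=\lfloor2^{cJ/3}\rfloor$. Then $\Lambda\le cJ$, and we obtain $T\ge2^{\Omega(J)}$. ∎

## B Proofs for Section 5

We keep the common conventions of Appendix A.2.

### B.1 Proof of Theorem 3

A policy that is $\epsilon$-Nash from $\rho$ may behave arbitrarily on a small fraction of states. We therefore replace the chain of passwords by a layered structure that corrects such errors, as in fault-tolerant circuits.

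**The games.** There are $n=\lfloor2^{-17}\sqrt K\rfloor$ players. By the choice of $K_0$, we may assume that $n$ is large.

Let $U_0$ be a set of size $100n^{2n}$, and let $U_h=(U_{h-1})^n$ for $1\le h\le n$. A *node* $u=(u_1,\dots,u_n)\in U_h$ has height $h$ and children $u_1,\dots,u_n$. Each node $u$ of positive height has an independent uniform password $w_u\in\{0,1\}^n$, and $2n$ transient states $(u,j,b)$ with $j\in[n]$ and $b\in\{0,1\}$. Set
$$g\big((u,j,b),a\big)=\tfrac12\,\mathbf 1\{b=w_u(j)\}\,\mathbf 1\{a\in B(w_{u_j})\},$$
where the last factor is omitted at height $1$.

At heights $h\ge2$, the game also moves from $(u,j,b)$ to $(u_j,i,a_i)$ with probability $1/(8n)$, for each $i\in[n]$. The remaining probability goes to *lose*.

The distribution $\rho$ gives mass $1/4$ to each absorbing state. It spreads mass $1/(2n)$ uniformly over the states of each height.

A child of a uniform node is uniform. So if a measure is at most $\rho$ on transient states, it is at most $\rho/4$ there after one step of any policy. It follows that $d_\rho^\pi\le\rho$ on transient states, and $\kappa_\rho\le4$.

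**Lemma 5 (Robust propagation).** *Let $\pi$ be $\epsilon$-Nash from $\rho$. Draw a uniform state $(u,j,b)$ of height $n$, and draw $a$ from $\pi$ at that state. Then $\Pr(a\in B(w_{u_j}))\ge0.24$.*

*Proof.* The *paying state* of a pair $(u,j)$ is $(u,j,w_u(j))$. We use three terms.

- A pair is *active* if it has height $1$, or if the action at its paying state lies in $B(w_{u_j})$ with probability at least $1/2$.
- A pair is *slack* if $\sum_ie_i>2^{-13}$ at its paying state.
- A node is *good* if at most $n/128$ of its $n$ pairs are inactive.

For an active pair, (3) gives $v\ge1/4$ at its paying state and $v\le1/8$ at its other state.

For each player, the $\rho$-average of $e_i$ is at most $2/K$. The paying states of one height have mass $1/(4n)$. The average of $\sum_ie_i$ over them is thus at most $8n^2/K\le2^{-31}$. Hence at most a $2^{-18}$ fraction of the pairs at each height are slack.

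We claim that a pair $(u,j)$ of height at least $2$ is active if it is not slack and $u_j$ is good. Consider its paying state, and a player $i$ for whom $(u_j,i)$ is active. Playing $w_{u_j}(i)$ never decreases $g$, so this action has margin at least
$$\gamma\cdot\frac1{8n}\cdot\frac18\ge\frac1{128n}.$$
By (4), the expected Hamming distance from $a$ to $w_{u_j}$ is at most
$$\frac n{128}+128n\sum_ie_i\le\frac n{32}.$$
Markov's inequality proves the claim.

Next we show by induction that at most a $2^{-9}$ fraction of the nodes at each height are not good. At height $1$, all nodes are good. By the claim, a higher node that is not good falls into one of two cases.

- More than $n/256$ of its children are not good. The children of a uniform node are independent and uniform, so Hoeffding's inequality bounds this probability by $\exp(-2^{-17}n)\le2^{-10}$.
- More than $n/256$ of its pairs are slack. Markov's inequality bounds this probability by $2^8\cdot2^{-18}=2^{-10}$.

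This completes the induction.

At height $n$, at least a $1-2^{-9}-2^{-18}$ fraction of the pairs are therefore active. A uniform $b$ selects the paying state with probability $1/2$. The required probability is at least $\frac14(1-2^{-9}-2^{-18})\ge0.24$. ∎

**Lemma 6 (Cost of finding a password).** *Suppose $q+1\le2^{n/2}$. Given a uniform state $(u,j,b)$ of height $n$, a planner with budget $q$ outputs an action in $B(w_{u_j})$ with probability at most $0.02$. The probability includes the choice of passwords.*

*Proof.* Fix the planner's randomness, and treat its output as one more query at the input state. A query $((u',j',b'),a)$ of height at least $2$ *opens* the node $u'_{j'}$ if $a\in B(w_{u'_{j'}})$.

Strengthen the oracle so that it reports whether the query opens its node. If it does, or if the query has height $1$, the oracle also reveals $w_{u'}(j')$. These answers determine the original ones.

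Each answer is a conjunction of conditions on individual passwords. Given the history, the passwords are therefore independent, and each is uniform on the strings consistent with its conditions.

Call the first opening of a node $z$ of height at least $2$ *premature* if at most one index $i$ has $z_i$ already opened. Just before such a query, at most one bit of $w_z$ has been revealed. Each failed attempt has excluded at most $|B|$ strings. So at least $2^{n-1}-q|B|\ge2^{n-2}$ candidates remain, of which the query covers at most $|B|$. The probability of any premature opening is at most
$$(q+1)|B|/2^{n-2}\le4\cdot2^{-n/8}\le0.01.$$

The node $u_j$ unfolds into a tree with $n^{n-1}$ independent uniform leaves in $U_0$. These leaves are distinct with probability at least $0.99$, and then all descendants of $u_j$ are distinct.

Suppose the descendants are distinct and no opening is premature. Then every opened node of height at least $2$ in this tree has two opened children. Opening $u_j$ requires opening $2^{n-2}$ nodes of height $1$. Each query opens at most one node and $q+1<2^{n-2}$, so this is impossible. ∎

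*Proof of Theorem 3.* By Lemma 5, a planner satisfying the hypothesis succeeds in the experiment of Lemma 6 with probability at least $\frac12\cdot0.24>0.02$. Hence $q+1>2^{n/2}$, which gives $q\ge2^{c\sqrt K}$. ∎

### B.2 Proof of Theorem 4

The transient states of $G_n$ are $(\psi,x,j,b)$. Here $\psi$ is a Boolean formula on $n$ variables encoded in at most $n^2$ bits, $x\in\{0,\dots,2^n\}$ is the level, $j\in[n]$, and $b\in\{0,1\}$. Identify each $x<2^n$ with its binary expansion, and set $\psi(2^n)=0$.

The probability of moving to *win* is $1/2$ if
$$\big(\psi(a)=1\text{ and }a_j=b\big)\quad\text{or}\quad\big(\psi(x)=1\text{ and }x_j=b\big),$$
and is zero otherwise. For $x\ge1$, the game also moves to $(\psi,x-1,i,a_i)$ with probability $1/(8n)$, for each $i\in[n]$. The remaining probability goes to *lose*.

Let $\pi$ be an $\epsilon$-perfect equilibrium. Since $\gamma=1/2$, we have $e_i\le\epsilon$ everywhere. Suppose $\psi$ has exactly one satisfying assignment $y$. States $(\psi,x,j,b)$ with $b\ne y_j$ have $g=0$, and hence $v\le1/8$. We show by induction on $x\ge y$ that the states with $b=y_j$ have $v\ge1/4$.

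At level $x=y$, these states have $g=1/2$ for every action.

At a level $x>y$, playing $y_i$ never decreases $g$. By the induction hypothesis, this action has margin at least $1/(128n)$. By (4) and a union bound, at every state of this level,
$$\Pr(a\ne y)\le128n^2\epsilon=1/4.$$
So the states with $b=y_j$ have $v\ge3/8$, which completes the induction.

At level $2^n$, each player $i$ thus plays $y_i$ with probability at least $3/4$. Evaluating the circuit at $(\psi,2^n,1,0)$ and rounding recovers $y$.

Valiant and Vazirani (1986) give a randomized polynomial-time map that preserves unsatisfiability and sends each satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability. Apply this map, and pad its output with variables fixed by unit clauses so that it fits $G_n$ for some $n=\mathrm{poly}(k)$. Then compute a candidate assignment as above and verify it.

Polynomially many repetitions reduce the error below $2^{-k}$. Some fixed choice of the random bits then works for all inputs of length $k$, which gives the claimed circuits. ∎
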